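# Conditioning in Exchangeable Relational Models: Parity Hierarchies and #P-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference relies on symmetry, and evidence breaks it. Some first-order models are known to be #P-hard to condition on binary relations. This paper asks how much any symmetric model can express while supporting efficient conditioning on ground literals. We answer the question at the level of large-domain limits, for every finite relational signature and with no assumption on the modeling language. We define *parity hierarchies*, which combine nested mixtures with a restricted form of linear algebra modulo 2. If a family of exchangeable distributions converges to anything other than a mixture of parity hierarchies, then computing its conditional probabilities to exponential accuracy is #P-hard. Conversely, every such mixture is the limit of some family with polynomial-size circuits for exact conditioning. For undirected graphs, these limits are the mixtures of Erdős–Rényi graphs, random cuts and complements of random cuts.

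## 1 Introduction

A first-order probabilistic model treats all domain elements alike. Lifted inference uses this symmetry to avoid enumerating possible worlds. Ideally, one compiles the model once and then answers queries under any evidence.

Van den Broeck and Davis (2012) showed that first-order circuits can support unary evidence in this way. They also exhibited a theory whose binary evidence encodes #2SAT. That result rules out languages containing their theory. It leaves open whether a different language could describe interesting relational structure and still accept arbitrary evidence.

Later work restricts the evidence, by Boolean rank (Van den Broeck and Darwiche 2013) or treewidth (Kůla et al. 2025), or assumes stronger forms of exchangeability (Niepert and Van den Broeck 2014). Dichotomies are known within fixed formalisms, such as unions of conjunctive queries (Dalvi and Suciu 2012) and finite-domain counting constraint satisfaction (Bulatov and Grohe 2005; Cai and Chen 2017). Papež et al. (2025) build tractable permutation-invariant circuits for graphs and find that invariance costs them expressive power.

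This paper determines what that cost must be in the large-domain limit.

**Theorem 1.** *Fix a finite relational signature, and let $\mu$ be an exchangeable distribution on worlds with a countably infinite domain.*

*(a) If $\mu$ is a mixture of parity hierarchies, it is the limit of an exchangeable family $(P_n)$ whose conditional probabilities are computed exactly by Boolean circuits of size polynomial in the domain size $n$.*

*(b) Otherwise, for every exchangeable family with limit $\mu$, computing conditional probabilities within $2^{-n^2}$ is #P-hard under polynomial-time Turing reductions.*

Unless $\#\mathrm P\subseteq\mathrm{FP/poly}$, this characterizes the limits of compilable families. Part (b) allows any arity and continuous latent structure. It requires no relation between different domain sizes other than convergence. Its reduction uses only conjunctions of literals, never weighted evidence, which is a stronger resource (Broadrick et al. 2025).

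The proof passes through a condition called *balance*. Section 3 compiles parity hierarchies, Section 4 shows that balanced models are parity hierarchies, and Section 5 shows that unbalanced models are hard. Figure 1 lists some cases.

| Limit | Conditioning |
|---|---|
| Erdős–Rényi graph, random cut or its complement | Compilable for some family |
| $R(u,v,w)=y_{uv}\oplus y_{vw}\oplus y_{uw}$, independent fair bits | Compilable for some family |
| The same with biased, nonconstant bits | #P-hard for every family |
| Any other graphon, including every other stochastic block model | #P-hard for every family |

*Figure 1: Complexity of conditioning, by limit*

## 2 Exchangeable Conditioning

This section defines the inference task and the latent representation of limits.

### 2.1 Families and Evidence

Fix a finite signature of maximum arity $r$. A *world* assigns a bit to every ground atom. A *term* is a finite conjunction of ground literals. Permutations always move finitely many elements, and $\mathrm{Sym}_S$ is the group of those fixing each element of $S$. A distribution is *exchangeable* if all permutations of the domain preserve it.

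A *family* has an exchangeable distribution $P_n$ on each domain $[n]$. It has *limit* $\mu$ if $P_n(e)\to\mu(e)$ for every term $e$. A *mixture* of laws from a class is the expectation of a random law that almost surely belongs to the class.

*Inference* takes $n$ in unary, a term $e$ and a literal $q$. It returns a number in $[0,1]$ that is within $2^{-n^2}$ of $P_n(q\mid e)$ whenever $P_n(e)>0$. The chain rule then gives $P_n(e)$ within $|e|2^{-n^2}$. A family is *compilable* if Boolean circuits of size polynomial in $n$ compute its conditional probabilities exactly. Compilation time is unrestricted.

### 2.2 Latent Models

A *latent model* $M$ has independent variables $U_A$, one for each nonempty finite set $A$ of elements, with law depending only on $|A|$. Write $\xi_A=(U_B)_{B\subseteq A}$. An atom whose arguments form the set $A$ is a measurable function of $\xi_A$, listed by argument position. This function depends only on the predicate and the pattern of equal arguments. We write $\mu_M$ for the resulting law.

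The Aldous–Hoover theorem states that every exchangeable $\mu$ on an infinite domain equals $\int_0^1\mu_{M_\theta}\,d\theta$ for a measurable family of latent models (Kallenberg 2005, Chapter 7; Jaeger and Schulte 2020).

To *anchor* a finite set $S$, fix a value $z$ of $\xi_S$ and add predicates for all ways of substituting elements of $S$ into the old ones. This gives a latent model $M[z]$ on the other elements, with variables $(U_{A\cup B})_{B\subseteq S}$.

The *profile* of $M$ is the vector $(\mu_M(e))_e$, in the product topology. A finite world $G$ also defines a latent model, by mapping each element independently to a uniform element of $G$. Its profile is denoted $t(e,G)$. Using a uniform injective map instead gives $t_{\rm inj}(e,G)$.

**Lemma 2** (cf. Diaconis and Janson 2008). *Suppose exchangeable distributions on growing finite domains converge to $\int\mu_{M_\theta}d\theta$. Then the profile of a random world converges in distribution to that of $M_\theta$.*

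*Proof.* A product of profile coordinates is the coordinate of a disjoint union of terms. Also $t=t_{\rm inj}+O(1/n)$. Hence all mixed moments converge. □

### 2.3 Kernels and Balance

Choose disjoint tuples $A,B$ of elements as *terminals*. The *kernel* of a term $e$ is
$$K(x,y)=\Pr(e\mid \xi_A=x,\ \xi_B=y).$$
With one terminal we call this function a *weight*. When copies of terms are glued along terminals, with all other elements fresh, these functions multiply, provided no two copies share two terminals.

A kernel is a *product* if it equals $f(x)g(y)$. It is *block rank one* if, almost everywhere,
$$K(x,y)K(x,y')K(x',y)\,\big[K(x,y)K(x',y')-K(x,y')K(x',y)\big]=0. \tag{1}$$
Thus a $2\times2$ submatrix with at least three nonzero entries is singular.

A latent model $M$ is *balanced* if, for every finite $S$ and almost every value $z$ of $\xi_S$, all kernels of $M[z]$ are block rank one. This adapts the finite-domain conditions of Bulatov and Grohe (2005) and Cai, Chen, and Lu (2016).

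## 3 Conditioning in Parity Hierarchies

Our language combines nested classes and parts (Domingos and Webb 2012) with the two tractable kinds of weighted Boolean constraints, affine and product type (Dyer, Goldberg, and Jerrum 2009). Sums of bits are taken modulo 2.

### 3.1 The Language

Let $I$ be a $\mathrm{Sym}_S$-invariant set of atoms. If $I$ is empty, its hierarchy is trivial. Otherwise a *parity hierarchy over $S$* divides $I$ into *free atoms* and countably many, possibly empty, *pieces*. Each piece $\pi$ has a hidden bit, its *port*, and a finite *key* $S_\pi\supsetneq S$. Each atom of $\pi$ mentions all of $S_\pi\setminus S$. We require the following.

- **(H1)** The pieces, taken with their ports, are independent. The law of each is a mixture of laws in which the port is constant and the atoms follow a parity hierarchy over $S_\pi$.
- **(H2)** Each free atom is a finite sum of a constant, ports, and coins from a shared pool. The coins are fair and independent of each other and of the pieces.
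- **(H3)** For any set of free atoms, consider the sums of their expressions in which all coins cancel. This space is spanned by its members that contain at most two ports.
- **(H4)** $\mathrm{Sym}_S$ acts on pieces and port values, compatibly with its action on atoms and keys. It preserves the laws of the pieces and the law of the free atoms given the ports. The subgroup $\mathrm{Sym}_{S_\pi}$ fixes $\pi$ and its port values.

The default is $S=\emptyset$. Each descent names another argument, so there are at most $r+1$ levels. A hierarchy has *width* at most $w$ if all its mixtures are uniform over lists of at most $w$ components.

**Example 1.** An Erdős–Rényi graph has one piece for each pair. A *random cut* has independent, identically distributed ports $x_u$ and free atoms $R(u,v)=x_u+x_v$. The model $R(u,v,w)=y_{uv}+y_{vw}+y_{uw}$ with fair bits uses only coins. If these bits are biased and nonconstant, anchoring $u$ gives a positive kernel of rank two between $v$ and $w$, so the model is unbalanced.

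### 3.2 Compilation

**Proposition 3.** *The restriction of a width-$w$ hierarchy to $m$ atoms has a description from which any term's probability is computed exactly in time polynomial in $m$ and $w^{r+1}$.*

*Proof.* At most $m$ pieces contain one of the atoms. By (H3), at most $2m$ ports occur in coin-free sums of the free atoms. Store these pieces and ports. After a change of basis, the free atoms are expressed in these ports and at most $m$ independent coins.

Given a term, eliminate the coins from its free literals. Unless they are inconsistent, this leaves a power of $1/2$ and a linear system on the ports. By (H3), the system is equivalent to its consequences on single ports and pairs, which we find by Gaussian elimination. These consequences group the ports into classes with at most two assignments each.

For each piece, recursively compute the probability of its literals together with each port value. Multiply within each assignment of a class, add the assignments, and multiply over classes. The pieces have disjoint atoms, so the number of recursive calls is $O(mw^{r+1})$. All numbers are rationals of polynomial length. □

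**Proposition 4.** *Every parity hierarchy is a termwise limit of parity hierarchies of finite width.*

*Proof.* Induct on the number of levels, keeping the partition and the expressions in (H2). For empty pieces, round port probabilities to a fine grid containing $1/2$, consistently along each orbit.

There are finitely many orbits of nonempty pieces. Choose a representative $\pi$ of each. By the law of large numbers, its law is a limit of uniform finite mixtures of its components. By induction, we may give these components finite width.

The stabilizer of $\pi$ preserves $S_\pi$, so it contains $\mathrm{Sym}_{S_\pi}$ as a normal subgroup of finite index. Average the approximation over the cosets, and transport it along the orbit. This restores (H4) and preserves convergence. Any term depends on only finitely many pieces. □

## 4 The Structure of Balanced Models

The following subsections show that balance forces a parity hierarchy. We first study independence among bits, and then their linear dependencies.

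### 4.1 Independence Among Bits

**Lemma 5.** *If $0\le Q\le1$ and both $Q$ and $1-Q$ are block rank one, then almost everywhere $Q(x,y)$ has one of the forms $f(x)$, $g(y)$, or $a(x)\oplus b(y)$ with bits $a,b$.*

*Proof.* Take a typical submatrix with rows $(s,t),(u,v)$ and $0<s<1$. Complementing if needed, two of $t,u,v$ are nonzero, so $sv=tu$. If two of them are below 1, the complement is also singular, giving $s+v=t+u$. Otherwise two of them equal 1, and one of those is $v$. In both cases the rows or the columns are equal.

Suppose $0<Q<1$ on a set of positive measure. Fix a typical $(x',y')$ there, with value $s$, and put $f(x)=Q(x,y')$ and $g(y)=Q(x',y)$. Almost everywhere, either $f=s$ and $Q=g$, or $g=s$ and $Q=f$. Thus one of $f,g$ equals $s$ almost everywhere, and $Q$ equals the other.

If $Q$ is 0/1-valued, typical submatrices have an even number of ones. Hence $Q(x,y)=Q(x,y')\oplus Q(x',y)\oplus Q(x',y')$. □

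Let $x,y$ be independent random variables. For an assignment $\omega$ to some random bits, put $K_\omega=\Pr(\omega\mid x,y)$. A *link* between $x$ and $y$ is a minimal finite set of bits on which some $K_\omega$ is not a product.

**Lemma 6.** *Suppose all assignments $\omega$ to a link have block rank one kernels. Then there are nonconstant bits $a(x),b(y)$ such that $K_\omega$ depends only on $(a,b)$, and is positive exactly when $\sum\omega=a+b$.*

*Proof.* Let $K_\omega$ not be a product, and let $\omega'$ differ from $\omega$ in one bit. By minimality, $K_\omega+K_{\omega'}=f(x)g(y)$. On the rectangle where $fg>0$, Lemma 5 gives
$$K_\omega=fg\cdot(a\oplus b),\qquad K_{\omega'}=fg\cdot(1\oplus a\oplus b),$$
with $a,b$ nonconstant there. Thus $K_{\omega'}$ is not a product either. Each of the two supports determines the rectangle, and determines the bits up to negation.

Since the cube of assignments is connected, the same rectangle and bits serve throughout. The kernels sum to 1, so the rectangle is the whole space. Negating $a$ if necessary gives the stated supports.

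On a level set of $a$, neighboring kernels have the same factor in $x$, up to a scalar. Hence all the kernels do. Their sum is 1, so this factor is constant. The same holds for $y$. □

To *pin* bits is to condition on values of positive probability. The next lemma is related to the separability results of Geiger and Heckerman (1990). It needs no positivity assumption.

**Lemma 7.** *In a finite set of bits, suppose $a$ and $b$ are independent under every pinning of any subset of the other bits. Then the set splits into two independent parts separating $a$ from $b$.*

*Proof.* Encode the law by $g=\sum_\omega\Pr(\omega)\prod_i t_{i,\omega_i}$. Its irreducible factors give the finest partition into independent parts. Induct on the number of bits, the case of two being immediate.

For a third bit $k$, write $g=t_{k,0}g_0+t_{k,1}g_1$. We may assume $g_0,g_1\ne0$. By induction, $a$ and $b$ lie in different factors of each of $g_0$, $g_1$ and $g_0+g_1$. View these as $2\times2$ matrices indexed by $a,b$, over the field of rational functions in the remaining variables. All three have rank one.

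Therefore $g_0$ and $g_1$ share their column space or their row space. By Gauss's lemma, they share the irreducible factor containing $a$, or the one containing $b$. That factor divides $g$ and omits the other bit. □

From now on, bits that differ almost surely by a constant are identified as vectors over $\mathbb F_2$. The *bias* of a vector $v$ is $|\mathbb E(-1)^v|$, which is below 1 when $v\ne0$. We need a form of independent component analysis (cf. Yeredor 2007).

**Lemma 8.** *A finite space $V$ of bits has canonical, mutually independent subspaces, called sources, with the following properties. Each is spanned by biased vectors. Every vector outside their sum is unbiased. In any decomposition of $V$ into independent subspaces, each source lies in one summand.*

*Proof.* Call a nonzero biased vector *primitive* if it lies in one summand of every independent splitting $V=V_1\oplus V_2$. Bias is multiplicative across a splitting. Hence any other nonzero biased vector is a sum of two vectors of strictly larger bias. By finiteness, every biased vector is a sum of primitive ones.

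Group the primitive vectors that no splitting separates, and take their spans. Any collection of at least two groups is divided by some splitting, so mutual independence follows by induction. □

By Fourier inversion, a basis of any complement of the sum of the sources consists of independent fair coins, independent of the sources.

### 4.2 Linear Dependencies

We use basic notions for binary matroids (Oxley 2011). Let $E$ be a finite family of vectors over $\mathbb F_2$, and write $\langle Z\rangle$ for the span of $Z$. In this section a *circuit* is a minimal dependent subfamily. Two members are in the same *component* if a circuit contains both. The components form the finest partition with linearly independent spans. The contraction $E/Z$ is $E\setminus Z$ modulo $\langle Z\rangle$. The function
$$\lambda(Z)=\dim\big(\langle Z\rangle\cap\langle E\setminus Z\rangle\big)$$
is submodular.

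Suppose some members are *marked*. Call a member *free* if it is marked or lies in a circuit with two marked members. Let $F$ be the set of free members and $N=E\setminus F$. Triples lying in no circuit were studied by Seymour (1986). The proof below uses the uncrossing method familiar from Tutte's linking theorem.

**Lemma 9.** *If a circuit $C$ contains distinct $p,q\in N$ and a marked member $c$, then some $Z\subseteq N$ contains $p,q$ and has $\lambda(Z)\le1$.*

*Proof.* Call $Z$ *admissible* if it contains $p,q$ and no marked member. Any admissible $Z$ with $\lambda(Z)\le1$ suffices. Indeed, if a circuit $C'$ with two marked members met $Z$, then $(C\cap Z)\cup(C'\setminus Z)$ would be a circuit making $p$ free.

Take a smallest counterexample, so that all admissible sets have $\lambda\ge2$. Call those with $\lambda=2$ *tight*. By submodularity, tight sets are closed under intersection. Non-free members remain non-free when unmarked members are deleted or contracted.

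Suppose first that $p,q$ are the only unmarked members. Then $p+q=c$, and both lie in the span of the marked members. Choose a marked basis containing $c$. Being non-free, each of $p,q$ equals a single basis vector. This contradicts $p+q=c$.

By minimality, every unmarked member $e$ is nonzero and lies in a circuit. For $e\notin Z$ and $Y=E\setminus(Z+e)$, the rank formula gives
$$\begin{aligned}
\lambda_{E/e}(Z)&=\lambda(Z)-[e\in\langle Z\rangle]=\lambda(Z+e)-[e\in\langle Y\rangle],\\
\lambda_{E\setminus e}(Z)&=\lambda(Z)-[e\notin\langle Y\rangle]=\lambda(Z+e)-[e\notin\langle Z\rangle].
\end{aligned}\tag{2}$$
For unmarked $e\ne p,q$, contract $e$ if it lies in $C$, and delete it otherwise. Minimality gives an admissible set $Z_e$ with $\lambda\le1$ in the result. By (2), this means that $Z_e$ and $Z_e+e$ are tight, and that $e$ is spanned by both sides if $e\in C$ and by neither otherwise.

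Choose $e$ and $Z_e$ with $|Z_e|$ least. If $f\in Z_e\setminus\{p,q\}$, then $Z_e\cap Z_f$ and $(Z_e\cap Z_f)+f$ are tight. So $f$ is spanned by both of the new sides or by neither. The side containing $p,q$ has shrunk and the other has grown, so the case is the same as for $Z_f$. Thus $Z_e\cap Z_f$ is a smaller choice, for $f$. We conclude that $Z_e=\{p,q\}$.

If $e\in C$, then $e\in\langle p,q\rangle$, which is impossible because $C$ also contains $c$. Hence $e\notin C$. With $Y=E\setminus\{p,q,e\}$, the member $e$ lies in neither $\langle p,q\rangle$ nor $\langle Y\rangle$. The circuit $C$ shows that $\langle p,q\rangle\cap\langle Y\rangle=\langle p+q\rangle$. Thus $\langle Y\rangle$ is a hyperplane missing exactly $p,q,e$. Every circuit contains an even number of these three, so $e$ is non-free.

Since $e\notin\langle Y\rangle$, (2) shows that no admissible set has $\lambda\le1$ in $E/e$. By minimality, $C$ is not a circuit there, so $e\in\langle C\rangle$. Write $C=C_1\sqcup C_2$, where both parts sum to $e$ and $c\in C_1$. The circuit $C_1+e$ contains exactly one of $p,q$, say $p$. Since $e\ne q$ as vectors, $C_2\ne\{q\}$, and so $C_1+e$ remains a circuit in $E/q$.

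Minimality now gives an unmarked set $Z\supseteq\{p,e\}$ with $\lambda_{E/q}(Z)\le1$. Since $q\notin\langle Y\rangle$, (2) gives $\lambda(Z+q)\le1$, a contradiction. □

We will use the following observation twice.

**(O)** If $D$ is minimally dependent modulo $\langle F\rangle$ and has nonzero sum $v$, then members of $F$ extend $D$ to a circuit containing a marked member.

Indeed, every component of $F$ contains a marked member. Hence some circuit of $F+v$ contains $v$ and a marked member. Replace $v$ by $D$.

**Lemma 10.** *For each component of $E/F$, the span of its original vectors meets $\langle F\rangle$ in dimension at most one. Let $\Pi$ be the set of nonzero vectors in these intersections. No circuit of $F\sqcup\Pi$ contains two members of $\Pi$ and a third member that is marked or in $\Pi$.*

*Proof.* Induct on $|E|$. Suppose some $Z\subseteq N$ has $\lambda(Z)\le1$ and $\lambda(Z)<|Z|$. Replace $Z$ by the nonzero vector $g$ of $\langle Z\rangle\cap\langle E\setminus Z\rangle$, or delete it if there is none. A circuit through $g$ lifts to a circuit through $Z$, so $g$ is non-free and $F$ is unchanged.

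In any linear relation, the contribution of $Z$ is $0$ or $g$. Put $Z$ back into the component of $g$ in the contraction by $F$, or into a new class if it was deleted. The resulting classes remain linearly independent modulo $\langle F\rangle$, and their intersections with $\langle F\rangle$ gain no vector. Thus induction applies.

Now suppose there is no such $Z$. By Lemma 9, no circuit contains two members of $N$ and a marked member.

Suppose a circuit $C$ contains three members of $N$. Its component contains a marked member $c$, since otherwise that component could serve as $Z$. Take a circuit $C'$ through $c$ that meets $C$. Inside $C'\setminus C$, choose a circuit $D$ of $E/C$ containing $c$. Its sum is nonzero, and equals the sum of each part of a partition $C=C_1\sqcup C_2$. Both $D\cup C_1$ and $D\cup C_2$ are circuits. One contains $c$ and two members of $N$, a contradiction.

Each member of $N$ lies in a circuit of $E$, since otherwise it could serve as $Z$. It therefore lies in a circuit $D$ of $E/F$. If $D$ had sum zero, it would be a circuit of size at most two inside $N$, and could serve as $Z$. So (O) applies and forces $|D|=1$. Hence $N=\Pi$, and both claims follow. □

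### 4.3 Building the Hierarchy

**Theorem 11.** *In a balanced latent model, the law of every permutation-invariant set $I$ of atoms is a parity hierarchy.*

*Proof.* Induct on the largest number of elements mentioned by an atom of $I$. Declare all almost surely constant atoms free and set them aside. This also settles the base case.

**Step 1: Link bits.** Consider all links in $I$ between $\xi_A$ and $\xi_B$, for disjoint finite $A,B$. Let $\Lambda$ be the countable set of vectors $a(\xi_A),b(\xi_B)$ supplied by Lemma 6. Work in the family $I\sqcup\Lambda$, with $\Lambda$ marked.

We claim that the joint table of any two link bits is block rank one under every finite pinning in $I\sqcup\Lambda$. To *probe* a link bit $a(\xi_A)$, copy its link, keep $A$, make all other elements fresh, and assert that the copied atoms are 0. By Lemma 6, this contributes a factor $c(b')[a=b']$, where $b'$ is the fresh bit at the far end and $c>0$.

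Assert the pinned atoms. Probe each pinned link bit, and anchor the far end at a value giving the required bit. Such values have positive probability. Probe the two given bits and use their far ends as terminals. The resulting kernel is the joint table, with rows and columns repeated and positively rescaled. Balance proves the claim.

Now let $\mathcal B$ be a finite, linearly independent subfamily containing link bits $a,b$. They are independent, since otherwise their table would make $a+b$ constant. They remain independent under every pinning of other members of $\mathcal B$, since otherwise Lemma 6 would give a linear dependency. By Lemma 7,
$$\mathcal B\text{ splits into two independent parts separating }a\text{ from }b.\tag{3}$$

**Step 2: Finite decompositions.** Let $F$ be the set of free members of $I\sqcup\Lambda$, in the sense of Section 4.2. Call a finite subfamily $J$ *closed* if every member of $F\cap J$ is already free in $J$. Every finite subfamily extends to a closed one.

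A *decomposition* of a closed $J$ consists of a set $\Pi$ of nonzero vectors of $\langle F\cap J\rangle$, called ports, and a partition of $J\setminus F$ into possibly empty sets $J_0$ and $J_p$, $p\in\Pi$, such that:

- **(D1)** The tuples $J_0$ and $(p,J_p)$ are mutually independent. Given all of them, every vector of $\langle F\cap J\rangle\setminus\langle\Pi\rangle$ is unbiased.
- **(D2)** No circuit of $(F\cap J)\sqcup\Pi$ contains two ports and a third member that is a port or is marked.

To construct one, form $E$ by adding to $J$ all nonzero vectors of each source of $\langle J\rangle$. No added vector lies in a circuit with two marked members. If one did, the members of that circuit in $J$ would extend to a basis $\mathcal B\subseteq J$. By (3) and Lemma 8, the circuit would be divided between two complementary subspaces, which is impossible. So the free members of $E$ are exactly $F\cap J$.

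Take $\Pi$ from Lemma 10. It satisfies (D2) and is therefore linearly independent. Let $V_p$ be spanned by those components of $E/(F\cap J)$ that give the port $p$, and let $V_0$ be spanned by those that give none. Let $J_p$ and $J_0$ be their atoms. The spaces $V_0,V_p$ form a direct sum, which meets $\langle F\cap J\rangle$ in $\langle\Pi\rangle$.

Every source lies in one of these spaces. If it has vectors outside $\langle F\cap J\rangle$, those vectors span it and lie in one component of the contraction. Otherwise all its nonzero vectors are ports, so it has dimension one. Lemma 8 now gives (D1).

This decomposition is the *least* one: its ports, and its sets $J_p$, are contained in those of any other. Indeed, any decomposition splits $\langle J\rangle$ into independent spaces $\langle J_0\rangle$, $\langle p,J_p\rangle$ and a space of coins. Every source and every non-free atom lies in one summand other than the coins. These summands are linearly independent modulo $\langle F\cap J\rangle$. Thus each component of the contraction lies in one of them, and any port it gives is that summand's port.

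**Step 3: Passing to the limit.** Let $J\subseteq J'$ be closed, and take a decomposition of $J'$. By (O) and (D2), a minimal nonempty set of its ports with sum in $\langle F\cap J\rangle$ is a singleton. We can therefore restrict the decomposition to $J$: keep the ports in $\langle F\cap J\rangle$, and move the atoms of other ports into $J_0$. Both (D1) and (D2) persist.

It follows that the least decompositions increase with $J$. Their restrictions to any fixed $J$ eventually stabilize. Their union gives ports $\Pi$ and sets $I_p$, with remaining non-free atoms $I_0$, satisfying (D1) and (D2) for the whole family. The construction is canonical, so permutations respect it.

Divide $I_0$ further, joining two atoms when they lie in the same irreducible factor of some finite subset. This is an equivalence relation, and its classes are mutually independent. Our pieces are the sets $I_p$ and these classes, the latter with dummy constant ports.

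Extend $\Pi$ to a basis of $\langle F\rangle$. By (D1), the added vectors are fair coins, giving (H2). Every linear dependency is a sum of circuits, so (D2) gives (H3).

**Step 4: Keys.** A function of both $\xi_A$ and $\xi_B$ is almost surely a function of $\xi_{A\cap B}$. So each $p\in\Pi$ has a least finite set $S_p$ whose latent variables determine it. This set is nonempty, and we take it as the key. A permutation fixing the arguments of an atom in $I_p$ preserves $p$ as a vector, and hence preserves $S_p$. Thus the atom mentions all of $S_p$.

Similarly, each class in $I_0$ has a least finite set $S$ such that $\mathrm{Sym}_S$ preserves it, because $\mathrm{Sym}_A$ and $\mathrm{Sym}_B$ generate $\mathrm{Sym}_{A\cap B}$. Every atom of the class mentions this key. Suppose the key were empty. Then the class would contain two atoms with disjoint argument sets $A,B$. By Lemma 7, some pinning within the class would make them dependent. The class would therefore contain a link between $\xi_A$ and $\xi_B$. The sum of that link is a nonconstant member of $\langle\Lambda\rangle$. This contradicts the independence of $I_0$ from $\langle F\rangle$, which follows from (D1).

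Given the ports, the free atoms are uniform subject to their almost sure affine relations with the ports. Permutations preserve these relations, so (H4) holds.

Finally, anchor the key of a piece. Its port becomes constant, and its atoms mention fewer remaining elements. By Fubini's theorem, almost every anchored model is balanced. Induction gives (H1). □

## 5 Conditioning in Unbalanced Models

Call a latent model *hard* if there are an open neighborhood $U$ of its profile, a constant $c>0$, a polynomial $n_0$, and a polynomial-time oracle algorithm with the following property. The algorithm counts the models of any 2-CNF $\varphi$, given $n\ge n_0(|\varphi|)$ in unary and an inference oracle for any exchangeable $P$ on $[n]$ with
$$P(\text{the world's profile lies in }U)\ge e^{-cn}.$$

**Theorem 12.** *Every unbalanced latent model is hard.*

We use long paths of evidence to create very weak interactions. We then cancel unwanted contributions by subtracting two instances built on the graphs of Cai, Fürer, and Immerman (1992). The use of those graphs to isolate a #P-hard contribution is due to Curticapean (2024). Here the cancellation must work in an unknown finite world, sampled without replacement, whose distance from the limit may decrease arbitrarily slowly.

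**Lemma 13.** *For almost every $z$, if $M[z]$ is hard then so is $M$.*

*Proof.* For almost every $z$, the profile of $M[z]$ lies in the support of its distribution. Fix such a $z$, with hardness neighborhood $U'$ and constant $c'$.

In all large worlds sufficiently close to $M$, naming random distinct elements gives a profile in $U'$ with probability at least some $p_0>0$. Otherwise a sequence of counterexamples, randomly relabeled and with elements named, would contradict Lemma 2. Naming elements preserves exchangeability of the others, and loses at most the factor $p_0$. Take $c=c'/2$. □

All anchorings below avoid these null sets. It therefore suffices to prove hardness after finitely many anchorings.

### 5.1 Wires

Join two copies of a two-terminal term at their second terminals, and attach a one-terminal term at the junction. The resulting kernel $W$ is positive semidefinite in every latent model. We call it a *wire* if it has rank at least two, vanishes outside some set $T\times T$, and satisfies $\langle f,Wg\rangle>0$ for all nonzero, nonnegative $f,g\in L^2(T)$.

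A compact positive semidefinite operator with this last property has a simple top eigenvalue, with an eigenfunction positive on $T$ (Reed and Simon 1978, Theorem XIII.43). Write $\lambda_1>\lambda_2\ge\cdots\ge0$ for the eigenvalues. Let $\phi,\chi$ be real unit eigenfunctions for the first two, with $\phi\ge0$. They are bounded. Further anchoring preserves a wire and its nonzero spectrum.

**Lemma 14.** *After anchoring, an unbalanced model has a wire.*

*Proof.* First anchor so that some kernel $K$ violates (1). We claim that, on a set of pairs $(x',y')$ of positive measure, $K(x',y')>0$ and the kernel $K(x,y')K(x,y)K(x',y)$ has rank at least two.

Otherwise its minor on rows $x,x_2$ and columns $y,y_2$, multiplied by $K(x',y')$, vanishes almost everywhere. A polynomial identity in independent, identically distributed rows holds on the product of their supports, including repeated rows. Thus we may set $x_2=x'$, and then likewise $y_2=y'$. This gives (1), a contradiction.

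Put $k_x=K(x,\cdot)\in L^2$. For almost every pair with $K(x',y')>0$, the vector $k_{x'}$ lies in the support of $k_x$ under the measure $K(x,y')dx$. Anchor copies of the two terminals at a pair having both properties.

Placing the first terminal of our term on its anchor gives a weight $p(\tilde y)$. Here $\tilde y$ is the enlarged latent variable, and $\mathbb E[p\mid y]=K(x',y)$. Using the other anchor at the junction gives
$$W(\tilde y_1,\tilde y_2)=p(\tilde y_1)p(\tilde y_2)\int K(x,y')K(x,y_1)K(x,y_2)\,dx.$$
With $\bar f=\mathbb E[fp\mid y]$, we have
$$\langle f,Wg\rangle=\int K(x,y')\langle k_x,\bar f\rangle\langle k_x,\bar g\rangle\,dx.$$
Functions of $y$ alone show that the rank is at least two. For nonzero $f,g\ge0$ on $T=\{p>0\}$, both inner products are positive at $k_{x'}$. They remain positive nearby, so the integral is positive. □

The next lemma relies on being able to assert either sign of a literal. Means and cumulants under a finite measure refer to its normalization.

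**Lemma 15.** *Given a wire and an integer $D\ge2$, after anchoring there are weights $w=w_0+w_1$ such that $w_0\phi^D$ and $w_1\phi^D$ have positive mass and give $\chi/\phi$ different means.*

*Proof.* Let $b$ be the mean under $\phi^D$, and put $g=\phi^{D-1}(\chi-b\phi)$. Then $\int g=0$ and $\langle g,\chi-b\phi\rangle>0$. Since $\chi-b\phi$ is in the range of $W$, we have $Wg\ne0$.

Anchor one terminal of the wire at a point where $Wg\ne0$. This gives a one-terminal term whose weight is not orthogonal to $g$. Add its literals one at a time, starting from the empty term. At some step, a weight $w$ with $\int wg=0$ becomes a weight $w_0$ with $\int w_0g\ne0$. The opposite literal gives $w_1$. The two means lie on opposite sides of $b$. □

**Lemma 16.** *After anchoring, an unbalanced model has a wire with $\lambda_1>\lambda_2>\lambda_3$, a weight $w$, and $d\in\{3,4\}$ such that $w\phi^{192}$ has positive mass and gives $\chi/\phi$ a nonzero $d$-th cumulant.*

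*Proof.* Among wires obtainable by anchoring, minimize the multiplicity $\ell$ of $\lambda_2$. Suppose $\ell\ge2$, and let $\chi_1,\dots,\chi_\ell$ be an orthonormal basis of its eigenspace. Apply Lemma 15 with $D=2$.

Consider the covariance matrices of $(\chi_i/\phi)_i$ under the three measures. The matrix for $w$ is a convex combination of the other two, plus a nonzero matrix of rank one. So one of the three, say $\Sigma$ for the weight $v$, is not a multiple of the identity.

Put $W_k=W^kvW^k$. In operator norm, the exterior square $(\lambda_1\lambda_2)^{-k}\bigwedge^2W^k$ converges to the projection on the span of the vectors $\phi\wedge\chi_i$. Hence $(\lambda_1\lambda_2)^{-2k}\bigwedge^2W_k$ converges to the operator on this span with matrix $(\int v\phi^2)^2\Sigma$. Its top eigenvalue is positive and has multiplicity below $\ell$.

The top eigenvalue of $\bigwedge^2W_k$ is the product of the first two eigenvalues of $W_k$. For large $k$, therefore, $W_k$ is a wire whose second eigenvalue has multiplicity below $\ell$. This contradiction proves $\ell=1$.

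Now apply Lemma 15 with $D=192$. Suppose the third and fourth cumulants vanish for both $w_0$ and $w_1$. Let $q,p$ be their proportions in $w$. Let $\delta\ne0$ and $\Delta$ be the increases in mean and variance from the first to the second. The cumulants for $w$ are
$$\kappa_3=pq\delta\big(3\Delta+(q-p)\delta^2\big),\qquad
\kappa_4=pq\big(3\Delta^2+6(q-p)\Delta\delta^2+(1-6pq)\delta^4\big).$$
If $\kappa_3=0$, then $\kappa_4=-\tfrac23pq(1-pq)\delta^4\ne0$. □

Fix these terms and $d$, and call the anchored model $M$. Put $D=192$ and $\nu_i=\int w\phi^{D-i}\chi^i$. The cumulants $\kappa_i$ are the usual polynomials in the moments $\nu_i/\nu_0$.

### 5.2 Wires in Finite Worlds

**Lemma 17.** *In some neighborhood $U^*$ of $M$, the quantities $\lambda_1-\lambda_2$, $\lambda_2-\lambda_3$, $\nu_0$ and $|\kappa_d|$ defined by the same terms have a positive lower bound.*

*Proof.* The moments of the measure $\sum_i\lambda_i^3\delta_{\lambda_i}$ are probabilities of cycles of wires. Thus the eigenvalues depend continuously on the profile.

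Near $M$, each of the first two spectral projections equals $W^3h(W)$ for a fixed continuous function $h$. Approximating $h$ uniformly by polynomials approximates these kernels uniformly, because the rows of $W$ have $L^2$-norm at most 1.

Every monomial of $\nu_0$ and of $\nu_0^{2d}\kappa_d^2$ has an even number of factors $\phi$ and of factors $\chi$. Pair these factors into projection kernels. Both quantities become uniform limits of linear combinations of term probabilities, so they are continuous. □

Fix a world $G\in U^*$ on $n$ elements, with $n$ large. Kernels and eigenfunctions now refer to $G$, and integrals are averages over tuples. Implied constants are uniform in $G$.

To enforce injectivity we use random phases, in the spirit of Glynn's (2010) permanent formula. For each element $x$, independently set $\eta(x)=2e^{i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/2\pi$. Then $\mathbb E\eta(x)=1$, and $\mathbb E\eta(x)^j=0$ for $j\ge2$. Define $t_\eta(e)$ like $t(e,G)$, weighting each map $\sigma$ by $\prod_u\eta(\sigma u)$. Then
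$$t_{\rm inj}(e,G)=\frac{n^v}{n(n-1)\cdots(n-v+1)}\ \mathbb E\,t_\eta(e),\tag{4}$$
where $e$ has $v$ elements.

Let $W_\eta$ and $w_\eta$ include these factors on non-terminal elements, and extend $\eta$ multiplicatively to tuples. A path of $k$ wires has weighted kernel $J_k=(W_\eta\eta)^{k-1}W_\eta$.

**Lemma 18.** *Put $\delta=n^{-1/4}$. There is a constant $\theta<1$ such that, except with probability $e^{-\Omega(\sqrt n)}$, for all $k\ge1$,*
$$J_k(x,y)=\tilde\lambda_1^k\Big(\tilde\phi(x)\tilde\phi(y)+\epsilon\,\tilde\chi(x)\tilde\chi(y)+O(|\epsilon|\theta^k)\Big),\tag{5}$$
*where $\epsilon=(\tilde\lambda_2/\tilde\lambda_1)^k$ and $|\epsilon|\le\theta^k$. The quantities $\tilde\lambda_i$, $\tilde\phi$, $\tilde\chi$ and $\tilde\nu_i=\int\eta w_\eta\tilde\phi^{D-i}\tilde\chi^i$ are uniformly within $O(\delta)$ of their unweighted versions.*

*Proof.* Consider the entries of $W_\eta$, $w_\eta$ and $W\eta W$, and the integrals of $\eta\phi^2$, $\eta\chi^2$ and $\eta w\phi^{D-i}\chi^i$. Each has mean within $O(1/n)$ of its value at $\eta=1$. Changing one $\eta(x)$ changes it by $O(1/n)$. By the bounded differences inequality, all are within $\delta$ of those values with the stated probability.

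Work with operators on $\ell^\infty$. Put $T=W_\eta\eta$ and $X=W(\eta-1)$. Then $T=W+X+O(\delta)$, while $XW$ and $X^2$ are $O(\delta)$. Consequently,
$$(z-T)^{-1}=(z-W)^{-1}(1+X/z)+O(\delta)\tag{6}$$
whenever $z$ stays a fixed distance from $0$ and the spectrum of $W$. The resolvent of $W$ is bounded on $\ell^\infty$ there, since it equals $z^{-1}+z^{-1}W(z-W)^{-1}$ and $W$ maps $L^2$ boundedly to $\ell^\infty$.

Integrate (6) around $\lambda_1$ and $\lambda_2$. The resulting spectral projections are within $O(\delta)$ of $f\mapsto\phi\int\eta\phi f$ and $f\mapsto\chi\int\eta\chi f$. They therefore have rank one, with eigenvectors within $O(\delta)$ of $\phi$ and $\chi$. Integrating with an extra factor $z$ gives the eigenvalue estimates.

The operator $T$ is symmetric for the bilinear form $\int\eta fg$. Normalize the two eigenvectors for this form. Their contributions to $J_k$ are then the two main terms of (5). Integration over the circle $|z|=(\lambda_2+\lambda_3)/2$ bounds the remainder. □

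### 5.3 Encoding #2SAT

Counting the models of a 2-CNF is #P-complete (Valiant 1979). We first make the constraint graph regular.

Replace each variable by a path of equal copies, one per occurrence and one extra at each end. Connect successive paths by always-true constraints. This gives a connected graph of maximum degree three. Add a second copy with all constraints true, and join corresponding vertices by enough always-true edges to make every degree $d$.

We obtain a connected, loopless, $d$-regular multigraph $\Gamma$, with an even number $N$ of vertices and $m$ edges. Each edge $j$ carries a relation $H_j:\{0,1\}^2\to\{0,1\}$. The number $\#H$ of solutions is $2^{N/2}$ times the original count.

**Lemma 19.** *One can construct terms $e^+,e^-$ of size $O(m^2)$ in polynomial time with the following property. For every world $G\in U^*$ whose size exceeds a fixed polynomial in $m$,*
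$$t_{\rm inj}(e^+,G)-t_{\rm inj}(e^-,G)=\alpha_G\,(\#H\pm0.01),$$
*where $\alpha_G\ge2^{-O(m^2)}$ depends on $G$ and $\Gamma$, but not on the relations $H_j$.*

*Proof.* For each vertex of $\Gamma$, create $2^d$ terminal tuples, called *sites*. They are labeled $(a,\gamma)$, where $a$ is a bit and $\gamma$ assigns signs with product 1 to the incident edges. Attach the weight term $w$ to every site.

Choose signs $\tau_j$ for the edges. For sites $p=(a,\gamma)$ and $q=(a',\gamma')$ at opposite ends of $j$, put
$$s_j(p,q)=\gamma_j\gamma'_jH_j(a,a').$$
Join them by $b(1+\tau_js_j(p,q))$ paths of $k$ wires, where $b=D/(d2^d)$ is an integer. Call this term $e_\tau$. For every $H$ and $\tau$, each edge carries $h=b4^d$ paths, and each site meets $D/d$ paths per incident edge.

Negating two coordinates of every $\gamma$ at one vertex flips the two corresponding signs $\tau_j$. Since $\Gamma$ is connected, the isomorphism type of $e_\tau$ depends only on $\prod_j\tau_j$. Let $e^+,e^-$ represent the two types. Then
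$$\tfrac12\big(t_\eta(e^+)-t_\eta(e^-)\big)=\mathbb E_\tau\Big[t_\eta(e_\tau)\prod_j\tau_j\Big].\tag{7}$$

Take $\eta$ satisfying Lemma 18 and fix the images $x_p$ of the sites. The average over $\tau$ factors over edges. On each edge, the contribution of order zero in (5) cancels. What remains is
$$b\,\tilde\lambda_1^{kh}\epsilon\left(\sum_{p,q}s_j(p,q)\,\psi(x_p)\psi(x_q)\prod_{p'}\tilde\phi(x_{p'})^{D/d}+O(\theta^k)\right).$$
Here $p'$ ranges over the sites at both ends. The symbol $\psi=\tilde\chi/\tilde\phi$ is formal, as its denominators cancel.

Expand the product of the main terms. At each vertex, every incident edge $j$ selects a site $p_j$. Integrating over that vertex's sites, with their factors $\eta w_\eta$, gives
$$\tilde\nu_0^{\,2^d}\sum_{\mathcal P}\ \prod_{B\in\mathcal P}\tilde\kappa_{|B|}\,[\,p_j\text{ is the same for all }j\in B\,]$$
by the moment–cumulant formula. The sum is over partitions of the incident edges.

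Now sum over the sign labels. For nonempty $B$, the sum $\sum_\gamma\prod_{j\in B}\gamma_j$ vanishes unless $B$ contains all incident edges, when it equals $2^{d-1}$. Only the one-block partition survives. It forces all incident edges to select the same bit $a$, so the remaining sum counts solutions of $H$. Thus (7) equals
$$\alpha(\eta)\big(\#H+O(2^{O(m)}\theta^k)\big),\qquad
\alpha(\eta)=\big(b\,\tilde\lambda_1^{k(h-1)}\tilde\lambda_2^k\big)^m\big(2^{d-1}\tilde\nu_0^{\,2^d}\tilde\kappa_d\big)^N.$$
Choose $k$ to be a sufficiently large constant multiple of $m$.

Since $N$ is even, the unweighted value $\alpha(1)$ is positive, and Lemma 17 gives $\alpha(1)\ge2^{-O(m^2)}$. For $n$ a sufficiently large polynomial in $m$, we have $\alpha(\eta)/\alpha(1)=1+O(m^2n^{-1/4})$, which is close to 1. Exceptional $\eta$ contribute at most $2^{O(m^2)}e^{-\Omega(\sqrt n)}$, which is negligible in comparison.

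Average over $\eta$, take real parts, and apply (4). The exceptional set, the value $\alpha(\eta)$ and the number of elements do not depend on $H$. □

### 5.4 Selecting the Right Worlds

It remains to suppress worlds outside $U^*$. Further evidence does this.

*Proof of Theorem 12.* By Lemmas 13–16, it suffices to treat the anchored model $M$. Choose an integer $s$, a rational vector $q$ and a rational $\varepsilon>0$ with two properties, using the maximum norm:

- The law of the world on $s$ elements under $M$ is at distance less than $\varepsilon$ from $q$.
- Every profile whose $s$-element law is within $4\varepsilon$ of $q$ belongs to $U^*$.

Let $U$ consist of the profiles at distance less than $\varepsilon$.

Reserve $\lfloor\beta n\rfloor$ disjoint blocks of $s$ elements, and let $G'$ be the world on the remaining elements. Choose the constant $\beta>0$ so small that deleting this many elements changes any large world's $s$-element statistics by less than $\varepsilon/2$, with or without replacement. Let $Y$ be the event that the empirical distribution of the blocks is within $2\varepsilon$ of $q$.

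Given the world's isomorphism type, the blocks are successive samples without replacement. By Azuma's inequality, their empirical distribution is within $\varepsilon$ of the world's statistics, except with probability $e^{-c_1n}$. Hence
$$P(Y,\ G'\notin U^*)\le e^{-c_1n},\qquad P(Y,\ G'\in U^*)\ge P(U)-e^{-c_1n}.$$

For a term $e$ on the remaining elements, exchangeability gives
$$P(Y\wedge e)=\mathbb E[1_Y\,t_{\rm inj}(e,G')].$$
We can compute this with polynomially many oracle calls. Sum over histograms of the blocks, using one term and a multinomial coefficient for each histogram. The total error is $2^{O(n)-n^2}$.

Take $c=c_1/2$ and assume $P(U)\ge e^{-cn}$. For $n$ exceeding a fixed polynomial in $m$, Lemma 19 gives
$$P(Y\wedge e^+)-P(Y\wedge e^-)=\alpha\,(\#H\pm0.02),$$
where $\alpha\ge e^{-cn}2^{-O(m^2)}$ is independent of $H$. Repeat with all relations true, for which the count is $2^N$. The ratio of the two differences, multiplied by $2^N$, rounds to $\#H$. □

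## 6 Consequences for Lifted Inference

We now combine the three parts to prove Theorem 1.

**Positive Result.** Let $\mu$ be a mixture of parity hierarchies. By the law of large numbers and Proposition 4, it is a limit of laws $\mu_j$, each a uniform mixture of at most $w_j$ hierarchies of width at most $w_j$. Let $j(n)$ tend to infinity slowly enough that $w_{j(n)}\le n$ for large $n$. Restrict $\mu_{j(n)}$ to $[n]$. These distributions are exchangeable, converge to $\mu$, and are compilable by Proposition 3. This proves (a).

**Negative Result.** Suppose $\mu$ is not such a mixture, and write $\mu=\int\mu_{M_\theta}d\theta$. By Theorem 11, the parameters of unbalanced models are not contained in a null set. Thus some unbalanced $M_\theta$ has its profile in the support of the distribution of profiles. Let $U$ be its neighborhood from Theorem 12. Lemma 2 gives $\liminf_nP_n(U)>0$ for every family with limit $\mu$. The reduction therefore applies at all sufficiently large domain sizes. It needs only finitely many fixed terms and rational constants. This proves (b). □

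**Corollary 20.** *Let an exchangeable family of simple undirected graphs have limit $\mu$. Inference is #P-hard unless $\mu$ is a mixture of Erdős–Rényi graphs, random cuts and complements of random cuts. Each such mixture is the limit of a compilable family.*

*Proof.* The law of a latent graph model is determined by its symmetric edge kernel $Q$. If the model is balanced, Lemma 5 applies. Symmetry leaves only constants, $a(x)\oplus a(y)$, and $1\oplus a(x)\oplus a(y)$. These are parity hierarchies, as in Example 1. Apply the two preceding arguments. □

Lemma 5 also gives a quick test in directed models. A uniform linear order has kernel $[x<y]$, which has none of the three forms. This recovers the hardness of counting linear extensions (Brightwell and Winkler 1991), and extends it to every exchangeable family with the same limit. Linear extensions can be counted approximately in randomized polynomial time (Dyer, Frieze, and Kannan 1991), which explains why Theorem 1 asks for high accuracy.

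## 7 Conclusions

For every finite signature, and unless $\#\mathrm P\subseteq\mathrm{FP/poly}$, the limits of exchangeable families that can be compiled for arbitrary literal evidence are exactly the mixtures of parity hierarchies. No new circuit language can enlarge this class.

The result classifies limits, not individual families. A family with a simple limit can still be hard, and all sparse graph families have the empty graph as their limit. But a convergent model that keeps any other structure at a positive density, such as noisy communities or a latent ranking, must restrict its evidence or settle for approximate inference.
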